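\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\vol}{vol}

\title{A Volume Argument for Pairwise Fair and\\ Community-preserving $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the points being clustered are people, it is natural to ask that close neighbors rarely end up in different clusters. Brubach et al.\ (2020) showed that any $k$-center solution can be randomized to meet this requirement while its radius grows by a factor of $O(\log k)$. We give a simpler proof of their theorem. Every center draws a uniform random price, the price grows exponentially with distance, and every point picks its cheapest center. Slightly discounting the center that a point picks makes its neighbor pick that center too. The discount only rescales one coordinate of a cube, so it loses little volume, and this is the whole fairness argument. The radius bound takes one line and holds on every run. The algorithm is the known method of random shifts written in other coordinates; our contribution is its analysis. We also recover the accompanying guarantee for communities.
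\end{abstract}

\section{Introduction}\label{sec:intro}

Clustering algorithms are used to sort people into voting districts, schools, and bus routes. A standard model for such tasks is the $k$-center problem, which asks for $k$ clusters whose largest radius is as small as possible. This objective ignores where the boundaries between clusters fall. Two next-door neighbors can be placed on opposite sides of a boundary every time the algorithm is run.

\citet{Brubach2020} proposed two requirements that rule this out. \emph{Pairwise fairness} limits the chance that two points are separated in terms of their distance. \emph{Community preservation} limits the chance that a set of small diameter is broken into many pieces. Their main theorem says that pairwise fairness costs only a factor of $O(\log k)$ in the radius, and a corollary says the same of community preservation.

The usual proofs of such results study the moment at which a growing cluster first reaches a pair of points, and estimate the chance that it takes only one of them. We instead turn an arbitrary random outcome into one that keeps the pair together, by multiplying a single coordinate by a number $q$ close to $1$. It follows that the good outcomes fill at least a $q$ fraction of the cube. Figure~\ref{fig:square} shows the argument for two centers, and it is the same for any number of centers.

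\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=2.9,thick]
  \draw (0,0) rectangle (1,1);
  \draw (0,0) -- (1,1);
  \node at (0.3,0.7) {$A_1$};
  \node at (0.7,0.3) {$A_2$};
  \node[below] at (0.4,0) {$x_1$};
  \node[left] at (0,0.5) {$x_2$};
  \draw[->] (1.2,0.5) -- (1.6,0.5);
  \begin{scope}[shift={(1.8,0)}]
    \filldraw[fill=black!15] (0,0) -- (0,1) -- (0.78,1) -- cycle;
    \filldraw[fill=black!15] (0,0) -- (1,0) -- (1,0.78) -- cycle;
    \draw (0,0) rectangle (1,1);
    \draw[dashed,thin] (0,0) -- (1,1);
    \node at (0.24,0.7) {$B_1$};
    \node at (0.7,0.24) {$B_2$};
    \node[above] at (0.78,1) {$q$};
    \node[right] at (1,0.78) {$q$};
  \end{scope}
\end{tikzpicture}
\caption{The price vectors for $k=2$. The point $u$ picks center $i$ on the region $A_i$. Shrinking $A_i$ by a factor $q$ along axis $i$ gives a region $B_i$ on which its neighbor $v$ also picks $i$. The shaded area is exactly $q$.}
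\label{fig:square}
\end{figure}

\subsection{Definitions and Preliminaries}

\paragraph{$k$-center clustering.}
The input is a metric space $(U,d)$ with $n$ points and an integer $k$. A solution selects at most $k$ centers from $U$ and assigns each point to one of them, not necessarily the nearest. Its \emph{radius} is the largest distance from a point to its assigned center. In our solutions, every nonempty cluster also contains its own center.

\paragraph{The scale $\delta$.}
Let $R$ be the radius returned by an arbitrary classical $k$-center algorithm, let $\psi>0$ be a constant chosen by the user, and put $\delta=\psi R$. We assume $R>0$, so that the bounds below are defined. We read $O(\log k)$ as $O(1)$ when $k=1$.

\paragraph{$\alpha$-pairwise fairness.}
A randomized algorithm has this property if it separates each pair $u,v\in U$ with probability at most $\alpha(u,v)$. The target is $\alpha=d(u,v)/\delta$.

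\paragraph{$\beta$-community preserving.}
A randomized algorithm has this property if, for each set $S\subseteq U$ of diameter $D$ and each integer $t\ge1$, the probability that $S$ meets more than $t$ clusters is at most $\beta(D,t)$. The target is $\beta=(D/\delta)^t$. The algorithm is not told which sets are of interest.

\subsection{Related Work}\label{sec:rw}

Pairwise fair clusterings are a form of random low-diameter partition, and there are three standard ways to build these. The first is to carve out balls of exponentially distributed radius one after another \citep{Bartal1996}. This is the route of \citet{Brubach2020}. Their proof conditions on the first ball to reach the pair and applies the memoryless property. It then bounds the tails of the radii and replaces any center that an earlier ball has captured. A later LP-based approach \citep{Brubach2021} compares against the best \emph{fair} solution, so it does not bound the radius in terms of $R$.

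The second way uses a random order of the centers and one shared random radius \citep{CKR2001}. Its analysis sorts the centers by distance and sums a harmonic series \citep{FRT2003}, or integrates a logarithmic ratio of ball sizes over the radius \citep{MendelNaor2007}. Here too a center can be captured by another cluster.

The third way, which is closest to this paper, subtracts an exponential random shift from the distance to each center \citep{MPX2013}. It is analyzed through the gaps between order statistics, using memorylessness. \citet{MPVX2015} bound the number of clusters that meet a ball in this way. \citet{Filtser2019} truncates the shifts to obtain a worst-case radius and integrates the truncated density. \citet{Bhore2026} streamline the treatment of truncation: they apply memorylessness to untruncated shifts and condition afterwards. Related rules include the random rates of \citet{GuptaTalwar2013} and the exponential clocks of \citet{BNS2013}. For the clocks, one sums over the common winner as we do, and evaluates each term from the law of a minimum of exponentials.

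We borrow from several sources. Taking logarithms turns our algorithm into that of \citet{MPX2013} with the truncated shifts of \citet{Filtser2019}, and the fact that clusters contain their centers comes from those works. Analyzing the untruncated distribution first is as in \citet{Bhore2026}. Lemma~\ref{lem:com} is the argument for Lemma~2.2 of \citet{MPVX2015}, restated in terms of boxes. The idea of mapping outcomes injectively to good outcomes by favoring the current winner comes from the proof of the Isolation Lemma by \citet{TaShma2015}. A similar change to the winner's noise appears in the privacy proof for Report Noisy Max \citep{DworkRoth2014}. We are not aware of an earlier analysis of metric partitions by this map.

\subsection{Our Contributions}\label{sec:contributions}

We give a short proof of Theorem~1 of \citet{Brubach2020}. Their radius bound holds with high probability, while the one below holds always.

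\begin{theorem}\label{thm:pair}
Given a $k$-center solution of radius $R$ and any $\psi>0$, a randomized reassignment of the points separates each pair $u,v$ with probability at most $d(u,v)/(\psi R)$ and always has radius at most $R+4\psi R\ln(2k)$.
\end{theorem}

For constant $\psi$ the radius is $O(R\log k)$. Starting from a $2$-approximate solution \citep{Gonzalez1985} therefore gives an $O(\log k)$-approximation, measured against the optimum without fairness constraints. The reassignment takes $O(kn)$ operations on real numbers, as in the original. It also satisfies Corollary~2 of \citet{Brubach2020}.

\begin{corollary}\label{cor:com}
Under the same reassignment, for every integer $t\ge1$, each set of diameter $D$ meets more than $t$ clusters with probability at most $(D/(\psi R))^t$.
\end{corollary}

The proof of Theorem~\ref{thm:pair} uses the triangle inequality, two elementary numerical inequalities, and the fact that scaling one coordinate by $q$ scales volume by $q$. Compared with the proofs in Section~\ref{sec:rw}, it needs no sequential process, conditioning on a first hit, memorylessness, order statistics, harmonic sum, tail bound, or replacement of centers. It never computes the probability that a given center is picked. It uses only that these probabilities add up to $1$.

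\section{The Fair Algorithm}\label{sec:fair}

Algorithm~\ref{alg:fair} keeps the centers of the given solution and lets each point choose among them by price.

\begin{algorithm}[h]
\caption{\textsc{CheapestCenter}}\label{alg:fair}
\begin{algorithmic}
\STATE {\bfseries Step 1:} Take the centers $c_1,\dots,c_k$ of a solution of radius $R$. Set $\delta=\psi R$ and $\lambda=1/(4\delta)$.
\STATE {\bfseries Step 2:} Draw $x=(x_1,\dots,x_k)$ uniformly from the box $[\frac1{2k},1]^k$.
\STATE {\bfseries Step 3:} Each point $u$ picks the index $i$ of lowest price $p_i(u)=x_i\,e^{\lambda d(u,c_i)}$, with ties going to the smallest index, and is assigned to $c_i$. Empty clusters are dropped.
\end{algorithmic}
\end{algorithm}

Whether $i$ is picked depends only on the ratios $p_i/p_j$ for $j\ne i$, and $i$ remains the pick if none of these ratios increases. By the triangle inequality, moving from $u$ to $v$ changes each price by a factor of at most $e^{\lambda d(u,v)}$ in either direction. Hence
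\begin{equation}\label{eq:ratio}
\frac{p_i(v)}{p_j(v)}\le e^{2\lambda d(u,v)}\,\frac{p_i(u)}{p_j(u)}.
\end{equation}
Step~3 makes sense for every $x$ in the unit cube $Q=(0,1]^k$, and we measure events there. The box in Step~2 has volume $(1-\frac1{2k})^k\ge\frac12$, so \emph{the probability of an event is at most twice its volume in $Q$}.

We begin with pairwise fairness.

\begin{lemma}\label{lem:sep}
Algorithm~\ref{alg:fair} separates any two points $u,v$ with probability at most $d(u,v)/\delta$.
\end{lemma}
\begin{proof}
Let $q=e^{-2\lambda d(u,v)}$. Partition $Q$ into the convex sets $A_i=\{x\in Q: u\text{ picks }i\}$, and let $B_i\subseteq Q$ be the image of $A_i$ under multiplying the $i$th coordinate by $q$. This discount multiplies each ratio $p_i/p_j$, $j\neq i$, by $q$. By \eqref{eq:ratio}, moving from $u$ to $v$ multiplies it by at most $1/q$. So on $B_i$ both $u$ and $v$ pick $i$. In particular the sets $B_i$ are disjoint, and their union has volume
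\[
\sum_i \vol(B_i)=q\sum_i\vol(A_i)=q.
\]
Separation thus has volume at most $1-q\le 2\lambda d(u,v)$, and probability at most $4\lambda d(u,v)=d(u,v)/\delta$.
\end{proof}

Next we check that the clusters are small and properly centered.

\begin{lemma}\label{lem:approx}
If $u$ picks $i$ in Algorithm~\ref{alg:fair}, then $d(u,c_i)\le R+4\delta\ln(2k)$, and $c_i$ also picks $i$.
\end{lemma}
\begin{proof}
Some center $c_j$ is within distance $R$ of $u$, so
\[
\tfrac1{2k}\,e^{\lambda d(u,c_i)}\le p_i(u)\le p_j(u)\le e^{\lambda R}.
\]
Taking logarithms gives the first claim. Moving from $u$ to $c_i$ divides $p_i$ by exactly $e^{\lambda d(u,c_i)}$ and divides every other price by at most that much, which gives the second.
\end{proof}

Lemmas~\ref{lem:sep} and~\ref{lem:approx} prove Theorem~\ref{thm:pair}. For Corollary~\ref{cor:com}, we partition the cube according to the $t$ cheapest centers instead of the single cheapest.

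\begin{lemma}\label{lem:com}
Let $S\subseteq U$ have diameter $D$ and let $t\ge1$ be an integer. Under Algorithm~\ref{alg:fair}, the set $S$ meets more than $t$ clusters with probability at most $(D/\delta)^t$.
\end{lemma}
\begin{proof}
We may assume that $t<k$ and that $S$ is nonempty. Fix $u\in S$, let $q=e^{-2\lambda D}$, and let $F\subseteq Q$ be the event that $S$ meets more than $t$ clusters. For each set $I$ of $t$ indices, let $A_I\subseteq Q$ be the event that these are the $t$ cheapest at $u$, with ties broken by index. The sets $A_I$ partition $Q$.

Fix $I$ and the coordinates of $x$ outside $I$. This fixes $s=\min_{j\notin I}p_j(u)$. Up to its boundary, the corresponding slice of $A_I$ is the box
\[
\prod_{i\in I}(0,b_i],\qquad b_i=\min\bigl\{1,\;s\,e^{-\lambda d(u,c_i)}\bigr\}.
\]
If $x\in F$, then some $v\in S$ picks an index $j\notin I$. For every $i\in I$ we then have $p_i(v)\ge p_j(v)$, so \eqref{eq:ratio} gives $p_i(u)\ge q\,p_j(u)\ge qs$, and hence $x_i\ge qb_i$. Within the box, $F$ is therefore confined to the corner $\prod_{i\in I}[qb_i,b_i]$, which is a $(1-q)^t$ fraction of it.

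This holds for every slice of every $A_I$, so $\vol(F)\le(1-q)^t\le(2\lambda D)^t$. The probability of $F$ is at most $2\,(D/(2\delta))^t\le(D/\delta)^t$.
\end{proof}

\section{Conclusion and future directions}

Pairwise fairness with radius $O(R\log k)$ follows from a single observation: a small discount to the winning center makes neighbors agree and loses little volume. The argument needs only that the ratios between prices change slowly from a point to its neighbors. It may therefore be useful for other assignment rules in which every point picks its cheapest option. Capacity constraints are a natural test, since there a discount to one center can displace points elsewhere, and we do not know whether the argument extends to them.

\end{document}
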